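# Optimal iterative regularization for general variational inequalities with merely monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general variational inequalities whose two operators are Lipschitz continuous, are monotone, and form a monotone couple. No strong monotonicity or invertibility is assumed. We construct an explicit iterative regularization method that reduces the natural residual to $O(N^{-1/4})$ with $N$ operator evaluations. We prove that no deterministic or randomized method based on such evaluations has a better dimension-free rate, even for affine operators. The complexity of the problem is therefore $\Theta(\varepsilon^{-4})$, against $\Theta(\varepsilon^{-1})$ for monotone variational inequalities. The point found has norm $O(1/\varepsilon)$, and this growth is also unavoidable. Finally, we show that no method converges to a solution, even weakly, on all solvable problems of this kind in $\ell^2$.

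**Keywords** General variational inequality · Monotone couple · Iterative regularization · Oracle complexity · Lower bound

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 90C60

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P$ is the metric projection onto $C$. Two operators $A,F:H\to H$ define the general variational inequality

$$
\text{find } x^*\in H \text{ with } Fx^*\in C \text{ and } \langle Ax^*,y-Fx^*\rangle\ge 0\quad\forall y\in C. \tag{GVI}
$$

We write $\mathrm{Sol}(A,F,C)$ for its solution set. The choice $F=I$ gives a variational inequality (VI), and $A=I$ gives an inverse variational inequality (IVI). The couple $(A,F)$ is called monotone if

$$
\langle Ax-Ay,Fx-Fy\rangle\ge 0\quad\forall x,y\in H.
$$

The solutions of (GVI) are the zeros of the natural residual

$$
e(x):=Fx-P(Fx-Ax).
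$$

The problem goes back to Noor [13]. He [6] gave implicit methods for monotone couples, in which every step solves a nonlinear equation in $A+F$. Recent proximal and splitting methods for monotone pairs [8, 9] also rely on generalized resolvents and range conditions. The explicit methods for nonlinear problems known to us assume strong monotonicity of an operator or of the couple; see [14] for a recent example.

The closest work is that of Anh, Hai and Manh [2], which extends [1]. They prove strong convergence of a regularized neural network, and of its Euler discretization, for a monotone couple in which $A$ is strongly monotone, linear and self-adjoint. Strong monotonicity of $A$ underlies their whole construction, since it makes the regularized solutions exist, stay bounded and converge.

We determine what happens when this hypothesis is removed. Some condition on $F$ is then needed, because for $A=0$ and $C=\{0\}$ every equation $Fx=0$ is a GVI with a monotone couple. Let $\mathcal M(L,R)$ be the class of problems in which

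- $A$ and $F$ are monotone and $L$-Lipschitz continuous;
- the couple $(A,F)$ is monotone;
- there is a solution $x^*$ with $\|x^*\|\le R$.

For suitable $L$ and $R$, this class contains any solvable monotone Lipschitz VI or IVI. Both are monotone inclusions with an explicit resolvent, for which the optimal residual after $N$ evaluations is of order $1/N$ [3, 10, 15]. The full class behaves differently in three ways.

1. The optimal residual after $N$ evaluations is of exact order $LR\,N^{-1/4}$ (Theorems 3.1 and 4.1).
2. The smallest norm that can be guaranteed for a computed point with residual $\varepsilon$, using a number of evaluations independent of the dimension, is of exact order $LR^2/\varepsilon$ (Theorems 3.1 and 4.2).
3. In $\ell^2$, no method converges weakly to a solution on the whole class (Theorem 2.2).

We know of no earlier rate or matching lower bound for this class.

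Section 2 describes the solution sets and proves the third statement. Section 3 presents the method, and Section 4 proves its optimality. Section 5 concludes with two questions.

We now fix the computational model. A *method* knows $H,C,L,R$ and may use $P$ freely. One *evaluation* at a point $x\in H$ returns $(Ax,Fx)$. Every query point and every output is a Borel function of the earlier answers and of a random seed, uniformly distributed in $[0,1]$. Queries need not be bounded or lie in the span of earlier answers.

Put $S:=A+F$. The next inequality is essentially due to He [6].

**Lemma 1.1** *If $(A,F)$ is monotone and $x^*$ is a solution, then*

$$
\langle e(x),Sx-Sx^*\rangle\ge\|e(x)\|^2\quad\forall x\in H.
$$

*Proof.* Firm nonexpansiveness of $P$, applied at $Fx-Ax$ and $Fx^*-Ax^*$, gives

$$
\langle Fx-Fx^*-e(x),\ e(x)-(Ax-Ax^*)\rangle\ge0.
$$

Expand this and use the monotonicity of the couple. ∎

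We also need the fast extragradient method of Lee and Kim.

**Lemma 1.2** [10, Theorem 4.1] *Let $G:H\to H$ be monotone and $\ell$-Lipschitz continuous, and let $G\bar y=0$. Starting from $y^0$, put*

$$
y^{i+1/2}=y^i+\frac{y^0-y^i}{i+1}-\frac{i}{(i+1)\ell}Gy^i,\qquad
y^{i+1}=y^i+\frac{y^0-y^i}{i+1}-\frac1\ell Gy^{i+1/2}.
$$

*Then $\|Gy^K\|\le 2\ell\|y^0-\bar y\|/K$ for all $K\ge1$.*

The result is stated in [10] for Euclidean spaces. The general case follows by compressing $G$ to the span of $\bar y$ and of the finitely many points and values involved.

## 2 Solution sets of monotone general variational inequalities

Let $X,Y$ be real Hilbert spaces. Take a self-adjoint operator $B$ on $X$ with $\|B\|\le1$, a vector $c\in X$ with $\|c\|\le1$, and a $1$-Lipschitz function $\varphi:Y\to\mathbb R$. On $H=X\times Y$ define

$$
A(x,y)=\big(B(Bx+\varphi(y)c),\ y\big),\qquad F=0,\qquad C=X\times\{0\}. \tag{1}
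$$

For two points whose difference is $(\Delta x,\Delta y)$, the difference $\Delta A$ of the values satisfies

$$
\langle \Delta A,(\Delta x,\Delta y)\rangle\ge\|B\Delta x\|^2-\|B\Delta x\|\|\Delta y\|+\|\Delta y\|^2\ge0
$$

and $\|\Delta A\|^2\le(\|\Delta x\|+\|\Delta y\|)^2+\|\Delta y\|^2$. Thus $A$ is monotone and $2$-Lipschitz continuous. The operator $F$ and the couple are trivially monotone, and

$$
e(x,y)=\big(B(Bx+\varphi(y)c),\ 0\big). \tag{2}
$$

In the rest of this section, $X=\ell^2$, $B=\operatorname{diag}(2^{-i})_{i\ge1}$ and $c=(2^{-i})_{i\ge1}$.

**Theorem 2.1** *The solution set of (1) is $\{0\}\times\varphi^{-1}(0)$. In particular, every nonempty closed subset of a Hilbert space is isometric to the solution set of a problem in some class $\mathcal M(2,R)$.*

*Proof.* Since $B$ is injective, (2) vanishes exactly when $Bx=-\varphi(y)c$. The vector $c$ is not in the range of $B$, so this means $\varphi(y)=0$ and $x=0$. For the last assertion, let $\varphi$ be the distance to the given set. ∎

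**Theorem 2.2** *Let $H=\ell^2\times\ell^2$ and $C=\ell^2\times\{0\}$. For every method generating a sequence $\{x^n\}$, there is a problem in $\mathcal M(2,1)$ on which, with probability one, $\{x^n\}$ does not converge weakly to a solution.*

*Proof.* A tree is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. With the product topology on their indicator functions, the trees form a compact metrizable space. We use the classical fact that the set $\mathrm{IF}$ of trees with an infinite branch is not Borel [7, Theorem 27.1].

Index an orthonormal basis $\{\mathbf 1_s\}$ of $Y=\ell^2$ by the finite sequences. For a finite or infinite sequence $s$ of length $|s|$, let $s|i$ be its initial segment of length $i$. For a tree $T$, put

$$
p_s=\sum_{i=1}^{|s|}2^{-i}\mathbf 1_{s|i},\qquad
\varphi_T(y)=\inf_{s\in T}\big(\|y-p_s\|+2^{-|s|}\big).
$$

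The function $\varphi_T$ is $1$-Lipschitz, and $(T,y)\mapsto\varphi_T(y)$ is Borel.

If $s$ is an infinite branch of $T$, then $\varphi_T(p_s)=0$ and $\|p_s\|\le1$. Conversely, suppose $\varphi_T(y)=0$. Then there are $s_j\in T$ with $|s_j|\to\infty$ and $p_{s_j}\to y$. Sequences $s,s'$ of length at least $i$ with $s|i\ne s'|i$ satisfy $\|p_s-p_{s'}\|\ge2^{-i}$. Hence $s_j|i$ is eventually constant for each $i$, and these segments form an infinite branch.

By Theorem 2.1, problem (1) with $\varphi=\varphi_T$ therefore belongs to $\mathcal M(2,1)$ when $T\in\mathrm{IF}$, and has no solution otherwise.

Run the method on this problem with seed $\omega$. By induction, $x^n$ is a Borel function of $(T,\omega)$. Weak convergence in $H$ means boundedness together with convergence of every coordinate. So the set on which $\{x^n\}$ converges weakly is Borel, and the limit is a Borel function on it. Consequently

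$$
\mathcal G=\{(T,\omega):\ \{x^n\}\text{ converges weakly to a solution}\}
$$

is Borel. By Fubini's theorem, so is the set of those $T$ for which $\{\omega:(T,\omega)\in\mathcal G\}$ has positive measure. This set is contained in $\mathrm{IF}$ and cannot equal it. Any tree in the difference gives the required problem. ∎

**Remark 2.1** The proof uses only that $x^n$ depends on $(T,\omega)$ in a Borel way. It therefore also covers methods with exact resolvents, and trajectories of neural networks sampled at integer times.

**Remark 2.2** The paper [2] also assumes weak-to-weak continuity of $A,F$ and convexity of $A(\mathrm{Sol}(A,F,C))$. These conditions do not rescue the usual methods. Take $Y=\mathbb R$ and $\varphi(y)=y-1$. Then $A$ is affine and the only solution is $(0,1)$. However, $A$, $F$ and $P$ map the closed subspace $\ell^2\times\{0\}$ into itself. Any process started at $0$ and built from these maps by linear combinations and limits stays at distance at least $1$ from the solution.

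## 3 Iterative regularization method

By Theorem 2.2, a method for the whole class cannot guarantee convergence of its iterates, so we aim at a small residual. For this it suffices that the sum $A+F$ be monotone.

**Assumption 3.1**

- **(A1)** $A$ and $F$ are $L$-Lipschitz continuous, and $S=A+F$ is monotone;
- **(A2)** the couple $(A,F)$ is monotone;
- **(A3)** there is a solution $x^*$ with $\|x^*\|\le R$.

**Remark 3.1** Every problem in $\mathcal M(L,R)$ satisfies Assumption 3.1. Multiplying $A$ by $\mu>0$ does not change (GVI). If $A$ is $\lambda$-strongly monotone and $F$ is $L_F$-Lipschitz continuous, then $\mu A+F$ is monotone for $\mu\ge L_F/\lambda$. Hence the problems of [2] are covered as well, with no linearity or symmetry of $A$.

We regularize both operators. The couple $(A+\alpha I,F+\alpha I)$ has residual $e(x)+\alpha x$ and sum $S_\alpha:=S+2\alpha I$. The algorithm below is an inexact form of He's iteration for this couple, stopped after $L/\alpha$ steps. The variable $z^j$ carries the error of each inner computation forward, so a fixed relative inner accuracy suffices.

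**Algorithm 3.1** Choose an integer $n\ge1$. Put $\alpha=L/n$, $x^0=0$ and $z^0=S_\alpha x^0$. For $j=0,\dots,n-1$:

1. Set $z^{j+1}=z^j-\frac12\big(e(x^j)+\alpha x^j\big)$.
2. Obtain $x^{j+1}$ by $16n$ steps of the scheme in Lemma 1.2, with $G=S_\alpha-z^{j+1}$, $\ell=4L$ and $y^0=x^j$.

Return a point $\hat x\in\{x^0,\dots,x^{n-1}\}$ minimizing $\|e(x)\|^2+\alpha^2\|x\|^2$.

**Theorem 3.1** *Under Assumption 3.1, Algorithm 3.1 uses at most $32n^2$ evaluations and $n$ projections, and*

$$
\|e(\hat x)\|\le\frac{17LR}{\sqrt n},\qquad \|\hat x\|\le17R\sqrt n.
$$

*In particular, for $0<\varepsilon\le LR$, it finds a point with residual at most $\varepsilon$ and norm $O(LR^2/\varepsilon)$ in $O((LR/\varepsilon)^4)$ evaluations.*

*Proof.* Each inner run uses at most $32n$ evaluations, including the one at $x^j$. This gives the count.

The operator $G$ in step 2 is $4L$-Lipschitz continuous and $2\alpha$-strongly monotone. It therefore has a zero $\bar y$, and $\|x^j-\bar y\|\le\|Gx^j\|/(2\alpha)$. Lemma 1.2 yields

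$$
\|S_\alpha x^{j+1}-z^{j+1}\|\le\tfrac14\|S_\alpha x^j-z^{j+1}\|. \tag{3}
$$

Denote

$$
z^*=S_\alpha x^*,\qquad \Delta_j=x^j-x^*,\qquad d_j=e(x^j)+\alpha\Delta_j,
$$

$$
r_j=\|S_\alpha x^j-z^j\|,\qquad V_j=\big(\|z^j-z^*\|^2+r_j^2\big)^{1/2}.
$$

Lemma 1.1 and the monotonicity of $S$ give

$$
\begin{aligned}
\langle d_j,S_\alpha x^j-z^*\rangle
&\ge\|e(x^j)\|^2+2\alpha\langle e(x^j),\Delta_j\rangle+2\alpha^2\|\Delta_j\|^2\\
&=\|d_j\|^2+\alpha^2\|\Delta_j\|^2.
\end{aligned} \tag{4}
$$

Define $W_j\ge0$ by

$$
W_j^2=\big\|z^j-\tfrac12d_j-z^*\big\|^2+\big(\tfrac14r_j+\tfrac18\|d_j\|\big)^2.
$$

We have $z^{j+1}=z^j-\frac12d_j-\frac12\alpha x^*$, so (3) gives $r_{j+1}\le\frac14r_j+\frac18\|d_j\|+\frac18\alpha R$. By the triangle inequality,

$$
V_{j+1}\le W_j+\alpha R. \tag{5}
$$

From (4) we get

$$
\begin{aligned}
\big\|z^j-\tfrac12d_j-z^*\big\|^2
&\le\|z^j-z^*\|^2-\tfrac34\|d_j\|^2-\alpha^2\|\Delta_j\|^2+r_j\|d_j\|\\
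&\le\|z^j-z^*\|^2-\tfrac14\|d_j\|^2-\alpha^2\|\Delta_j\|^2+\tfrac12r_j^2.
\end{aligned}
$$

The second term of $W_j^2$ is at most $\frac18r_j^2+\frac1{32}\|d_j\|^2$. Since $\|e(x^j)\|^2\le2\|d_j\|^2+2\alpha^2\|\Delta_j\|^2$, it follows that

$$
W_j^2\le V_j^2-\tfrac7{32}\|d_j\|^2-\alpha^2\|\Delta_j\|^2
\le V_j^2-\tfrac1{10}\big(\|e(x^j)\|^2+2\alpha^2\|\Delta_j\|^2\big). \tag{6}
$$

Now $V_0\le4LR$ and $n\alpha=L$. Thus (5) and (6) imply $W_j+\alpha R\le5LR$ for $j<n$, and hence

$$
V_{j+1}^2\le W_j^2+10\alpha LR^2.
$$

Inserting (6) and summing, we obtain

$$
\sum_{j=0}^{n-1}\big(\|e(x^j)\|^2+2\alpha^2\|\Delta_j\|^2\big)\le10(16+10)L^2R^2.
$$

Finally, $\|x^j\|^2\le2\|\Delta_j\|^2+2R^2$. Therefore

$$
\|e(\hat x)\|^2+\alpha^2\|\hat x\|^2\le\frac{262L^2R^2}{n},
$$

which gives both estimates. ∎

**Remark 3.2** The algorithm does not use $R$. Running it for $n=1,2,4,\dots$ gives the rate $O(LR\,N^{-1/4})$ without fixing the number $N$ of evaluations in advance.

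## 4 Optimality of the method

Algorithm 3.1 nests two loops, each of length of order $\varepsilon^{-2}$. We show that no other use of the evaluations avoids their product.

The general tools are known. Lower bounds through polynomial approximation and a hidden rotation go back to Nemirovsky and Yudin [11, 12]. Complex analysis is a standard means of studying polynomial iterations for normal matrices [5]. A reduction of adaptive randomized algorithms to block Krylov methods appears in [4], and Lemma 4.3 is a variant of that idea. The new ingredients are the rational functions below and their embedding in a monotone GVI.

Fix $N\ge1$, and put

$$
m=3N,\qquad k=\lceil4\sqrt N\,\rceil,\qquad \tau=k^2,\qquad \delta=\frac1{20k}.
$$

Define functions of a complex variable $w$ by

$$
b=\frac1{1+w},\qquad h=\frac{\tau w}{w^2-\tau^2},\qquad a=\delta+b+h,\qquad
f=b-\frac12-\frac{w}{k+w}+\frac{5w^2}{w^2-\tau^2}.
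$$

On the imaginary axis, $a$ and $f$ will form a monotone couple with margin of order $1/k$. In the right half-plane, $f$ has a zero in $(0,1)$, while the only pole is at $k^2$. The distance between the two forces about $k^2$ evaluations, and the margin leaves room for a residual of order $k^{-1/2}$.

**Lemma 4.1** *On the imaginary axis, including the point at infinity,*

$$
\operatorname{Re}h=0,\quad |h|\le\tfrac12,\quad |a|\le2,\quad |f|\le7,\quad \operatorname{Re}a=\delta+|b|^2,
$$

*and*

$$
\operatorname{Re}(f\bar a)\ge\delta+\tfrac14|b|^2. \tag{7}
$$

*Proof.* For $w=iy$ and $t>0$, write

$$
v=\frac1{1+y^2},\qquad u_t=\frac{y^2}{t^2+y^2},\qquad s_t=\frac{ty}{t^2+y^2}.
$$

Then $b=v-is_1$, $|b|^2=v$, $|b-\frac12|=\frac12$ and $h=-is_\tau$. Moreover,

$$
a=(\delta+v)-i(s_1+s_\tau),\qquad f=\big(v-\tfrac12-u_k+5u_\tau\big)-i(s_1+s_k).
$$

All assertions except (7) follow directly.

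To prove (7), use $v^2+s_1^2=v$ and $s_1s_k=kvu_k$, and discard nonnegative terms. This gives

$$
\operatorname{Re}(f\bar a)\ge\frac v4-\frac{3\delta}2+\Big[\frac v4+(k-1)vu_k+s_ks_\tau+5\delta u_\tau\Big].
$$

The four terms in the bracket are nonnegative. For each $y$, one of them is at least $\frac52\delta=\frac1{8k}$:

- if $|y|\le1$, then $v/4\ge\frac18$;
- if $1\le|y|\le k$, then $(k-1)vu_k=\frac{(k-1)u_1}{k^2+y^2}\ge\frac1{8k}$;
- if $k\le|y|\le\tau$, then $s_ks_\tau\ge\frac k{2|y|}\cdot\frac{|y|}{2\tau}=\frac1{4k}$;
- if $|y|\ge\tau$, then $5\delta u_\tau\ge\frac52\delta$.

The point at infinity follows by continuity. ∎

Let $\mathcal P_j$ be the space of functions $f\cdot q(a,f,h)$, where $q$ is a real polynomial of total degree at most $j$.

**Lemma 4.2** *There is a finitely supported probability measure $\nu$ on $i\mathbb R\cup\{\infty\}$ such that*

$$
\|b(1-p)\|_{L^2(\nu)}\ge\tfrac14\quad\forall p\in\mathcal P_m.
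$$

*Proof.* Since $f(0)=\frac12$ and $f(1)<0$, the function $f$ has a zero $w_0\in(0,1)$. Every $p\in\mathcal P_m$ vanishes at $w_0$ and is finite at infinity. Its only possible pole in the closed right half-plane is at $\tau$, of order at most $m+1$. Hence

$$
g=b(1-p)\Big(\frac{\tau-w}{\tau+w}\Big)^{m+1}
$$

is bounded and analytic there, and $|g|=|b(1-p)|$ on the imaginary axis.

Let $d\nu_0=\frac{w_0\,dy}{\pi(w_0^2+y^2)}$ be the Poisson measure of $w_0$. The Poisson formula, followed by Bernoulli's inequality, gives

$$
\|b(1-p)\|_{L^2(\nu_0)}\ge|g(w_0)|\ge\frac12\Big(\frac{\tau-1}{\tau+1}\Big)^{m+1}
\ge\frac12\Big(1-\frac{2(m+1)}{\tau}\Big)\ge\frac14,
$$

because $\tau\ge16N\ge4(m+1)$.

The functions $|b(1-p)|^2$ with $p\in\mathcal P_m$ span a finite-dimensional space of continuous functions on the compact set $i\mathbb R\cup\{\infty\}$. By Carathéodory's theorem, some finitely supported probability measure $\nu$ has the same integrals as $\nu_0$ on this space. ∎

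For an integer $D$, let $X=L^2(\nu;\mathbb C^D)$, regarded as a finite-dimensional real Hilbert space. The functions $a,b,f,h$ act on $X$ by multiplication. Fix a unit vector $\xi\in\mathbb R^D$ and identify it with a constant function in $X$. For an orthogonal map $U$ of $X$ and a multiplier $\psi$, write $\psi_U=U\psi U^{-1}$.

Consider the following game. The map $U$ is drawn from Haar measure, and a player is told $U(f\xi)$. In each of $m$ rounds, the player chooses $x\in X$ and $\psi\in\{a,f,h\}$, and is told both $U^{-1}x$ and $\psi_Ux$. The player then returns a point $\hat x\in X$.

**Lemma 4.3** *If $D$ is sufficiently large, then for every randomized player*

$$
\|b(U^{-1}\hat x-\xi)\|\ge\tfrac18
$$

*with probability at least $9/10$.*

*Proof.* We may fix the player's seed. Let $(x^j,\psi_j)$ be the choice in round $j$, and put $x^{m+1}=\hat x$. Define

$$
E_0=\operatorname{span}\{f\xi\},\qquad E_j=E_{j-1}+\operatorname{span}\{U^{-1}x^j,\ \psi_jU^{-1}x^j\}.
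$$

The answers up to round $j$ determine $E_j$ and $x^{j+1}$. They do not change when $U$ is replaced by $UO$, where $O$ is orthogonal and fixes $E_j$ pointwise. By invariance of Haar measure, the component of $U^{-1}x^{j+1}$ in $E_j^\perp$ therefore has a rotation-invariant conditional law.

After enlarging the probability space, we can write this component as a multiple of the projection onto $E_j^\perp$ of a standard Gaussian vector $g_{j+1}\in X$ that is independent of the past. To construct $g_{j+1}$, keep the direction of the component, give it an independent length with the appropriate $\chi$ distribution, and add an independent standard Gaussian vector of $E_j$. If the component is zero, take a fresh Gaussian vector. Thus

$$
U^{-1}x^{j+1}\in E_j+\mathbb Rg_{j+1},\qquad j=0,\dots,m, \tag{8}
$$

where $g_1,\dots,g_{m+1}$ are independent standard Gaussian vectors.

Let $W\subset\mathbb R^D$ be spanned by the real and imaginary parts of all values of $g_1,\dots,g_{m+1}$. Its law is rotation invariant, and $\dim W\le2(m+1)|\operatorname{supp}\nu|$. The expected squared length of the projection of $\xi$ onto $W$ is therefore at most $2(m+1)|\operatorname{supp}\nu|/D$. For large $D$, Markov's inequality gives $\operatorname{dist}(\xi,W)\ge\frac12$ with probability at least $9/10$.

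The subspace $X_W$ of functions with values in $W+iW$ contains every $g_j$ and is invariant under all multipliers. By (8) and induction, $E_j\subset\mathcal P_j\xi+X_W$. Hence $U^{-1}\hat x\in p\xi+X_W$ for some $p\in\mathcal P_m$. Projecting pointwise onto $(W+iW)^\perp$, we find

$$
\|b(U^{-1}\hat x-\xi)\|\ge\|b(1-p)\|_{L^2(\nu)}\operatorname{dist}(\xi,W).
$$

Lemma 4.2 completes the proof. ∎

**Theorem 4.1** *For all $L,R>0$ and $N\ge1$ there are a finite-dimensional space $H$ and a linear subspace $C\subset H$ with the following property. For every method making at most $N$ evaluations, there is a problem in $\mathcal M(L,R)$ with affine $A,F$ on which the output satisfies*

$$
\|e(\hat x)\|\ge\frac{LR}{2240\,N^{1/4}}
$$

*with probability at least $9/10$.*

*Proof.* When $C$ is a subspace, replacing $A,F$ by $\frac{LR}2A(\cdot/R)$ and $\frac{LR}2F(\cdot/R)$ maps $\mathcal M(2,1)$ into $\mathcal M(L,R)$ and multiplies residuals by $LR/2$. So we may assume $L=2$ and $R=1$.

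Take $D$ as in Lemma 4.3, and put

$$
H=X^4,\qquad C=\{x:\ x_1=x_3,\ x_2=x_4\},\qquad \eta=\delta/49.
$$

Define $A=\frac12(S+M)$ and $F=\frac12(S-M)$, where

$$
\begin{aligned}
Sx&=\big(a_Ux_1,\ 0,\ x_3,\ x_4\big),\\
Mx&=\big(-h_Ux_3,\ 0,\ 2\eta f_U(x_1-U\xi)-a_Ux_1,\ \sqrt\eta\,b(U^{-1}x_1-\xi)\big).
\end{aligned}
$$

Let $M_0$ be the linear part of $M$.

*The couple is monotone.* By Lemma 4.1, on the support of $\nu$ we have

$$
|2\eta f-a|^2+\eta|b|^2\le|a|^2-4\eta\big(\delta+\tfrac14|b|^2\big)+196\eta^2+\eta|b|^2=|a|^2.
$$

Together with $|h|\le1$, this gives $\|M_0x\|\le\|Sx\|\le2\|x\|$. Hence $A$ and $F$ are $2$-Lipschitz continuous, and

$$
4\langle Ax-Ay,Fx-Fy\rangle=\|S(x-y)\|^2-\|M_0(x-y)\|^2\ge0.
$$

*Both operators are monotone.* Put $\beta=\|bU^{-1}x_1\|$. Since $\operatorname{Re}a=\delta+|b|^2$,

$$
\langle Sx,x\rangle=\delta\|x_1\|^2+\beta^2+\|x_3\|^2+\|x_4\|^2.
$$

The operator $h_U$ is skew-adjoint, so its two contributions to $\langle M_0x,x\rangle$ cancel. This leaves

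$$
\langle M_0x,x\rangle=\langle(2\eta f-\delta-b)_Ux_1,x_3\rangle+\sqrt\eta\,\langle bU^{-1}x_1,x_4\rangle.
$$

Using $|2\eta f-\delta|\le2\delta$, we obtain

$$
\begin{aligned}
|\langle M_0x,x\rangle|&\le2\delta\|x_1\|\|x_3\|+\beta\|x_3\|+\beta\|x_4\|\\
&\le\delta\|x_1\|^2+\beta^2+\big(\delta+\tfrac12\big)\|x_3\|^2+\tfrac12\|x_4\|^2\le\langle Sx,x\rangle.
\end{aligned}
$$

Thus $S+M$ and $S-M$ are monotone.

*The residual.* We have $P=\frac12(I+J)$, where $Jx=(x_3,x_4,x_1,x_2)$. Therefore $e=F+PM=\frac12(S+JM)$, that is,

$$
e(x)=\Big(\eta f_U(x_1-U\xi),\ \ \tfrac12\sqrt\eta\,b(U^{-1}x_1-\xi),\ \ \tfrac12(x_3-h_Ux_3),\ \ \tfrac12x_4\Big). \tag{9}
$$

The unit vector $(U\xi,0,0,0)$ is a solution. So the problem belongs to $\mathcal M(2,1)$ for every $U$.

*The lower bound.* Let $U$ be Haar distributed. A player who knows $U(f\xi)$ can answer an evaluation at $x$ with the three rounds $(x_1,a)$, $(x_1,f)$ and $(x_3,h)$. A method with $N$ evaluations thus defines a player with $m=3N$ rounds, whose output is $\hat x_1$.

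Since $k\le5\sqrt N$, we have $\eta=1/(980k)\ge1/(4900\sqrt N)$. Lemma 4.3 and the second component of (9) give

$$
\|e(\hat x)\|\ge\frac{\sqrt\eta}{16}\ge\frac1{1120\,N^{1/4}}
$$

with probability at least $9/10$ over $U$ and the seed. Hence some fixed $U$ gives at least this probability over the seed alone. ∎

**Remark 4.1** For a subspace $C$, the problem asks for $Fx\in C$ and $Ax\in C^\perp$, and

$$
\|e(x)\|^2=\operatorname{dist}(Fx,C)^2+\operatorname{dist}(Ax,C^\perp)^2.
$$

So Theorem 4.1 bounds the violation of the defining conditions themselves.

The second estimate of Theorem 3.1 is also sharp. It cannot be improved by allowing more evaluations.

**Theorem 4.2** *Let $0<\varepsilon\le LR/4$ and $N\ge1$. There are a finite-dimensional space $H$ and a subspace $C$ such that, for every method making at most $N$ evaluations, some affine problem in $\mathcal M(L,R)$ has the following property. With probability at least $9/10$,*

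$$
\|e(\hat x)\|>\varepsilon\quad\text{or}\quad\|\hat x\|\ge\frac{LR^2}{12\varepsilon}.
$$

*Proof.* By the same scaling, assume $L=2$ and $R=1$. Use (1) with

$$
X=\mathbb R,\quad Y=\mathbb R^D,\quad B=2\varepsilon,\quad c=1,\quad \varphi(y)=\langle\zeta,y\rangle-1,
$$

where $\zeta$ is uniformly distributed on the unit sphere. The unit vector $(0,\zeta)$ is a solution.

An evaluation at $(t,y)$ reveals only $\langle\zeta,y\rangle$. Treat the output $\hat x=(\hat t,\hat y)$ as one more query, and let $W$ be the span of the $y$-components of all queries. Orthonormalize these components in order. Given the earlier answers, the part of $\zeta$ orthogonal to the earlier directions has a rotation-invariant law. So each new coordinate of $\zeta$ has mean square at most $1/(D-N)$.

For large $D$, it follows that the projection of $\zeta$ onto $W$ has length at most $2\varepsilon$ with probability at least $9/10$. On this event, $\|e(\hat x)\|\le\varepsilon$ and (2) imply

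$$
\tfrac12\le2\varepsilon\hat t+\langle\zeta,\hat y\rangle\le2\varepsilon\big(|\hat t|+\|\hat y\|\big)\le3\varepsilon\|\hat x\|.
$$

Thus $\|\hat x\|\ge1/(6\varepsilon)$. Averaging over $\zeta$ yields a fixed problem with the stated property. ∎

## 5 Conclusions

When both operators and their couple are monotone and the operators are Lipschitz continuous, the residual of a solvable general variational inequality can be driven to zero by an explicit method. The optimal dimension-free cost is $\Theta((LR/\varepsilon)^4)$ evaluations, and the computed points must in general have norm of order $LR^2/\varepsilon$. Algorithm 3.1 attains both orders at once. The strong monotonicity used in [2] can therefore be relaxed if the goal is a small residual. It cannot be relaxed to monotonicity of $A$ and $F$ if the goal is convergence of the iterates.

**Open questions.** Our lower bounds concern methods that use operator values, and the problems in Theorem 4.1 are affine and not self-adjoint. Does the exponent $4$ persist for nonlinear problems when products with adjoint Jacobians are also available? What is the optimal exponent when $A$ and $F$ are gradients of convex functions?

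## References

1. Anh, P.K., Hai, T.N.: Regularized dynamics for monotone inverse variational inequalities in Hilbert spaces. Optim. Eng. 25, 2295–2313 (2024)
2. Anh, P.K., Hai, T.N., Manh, N.V.: Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces. arXiv:2412.19054 (2024)
3. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: ICML (2024)
4. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: FOCS (2023)
5. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. 40, 547–578 (1998)
6. He, B.S.: Inexact implicit methods for monotone general variational inequalities. Math. Program. 86, 199–217 (1999)
7. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
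8. Le, B.K., Dao, M.N., Théra, M.: Solving non-monotone inclusions using monotonicity of pairs of operators. J. Optim. Theory Appl. 207, article 18 (2025)
9. Le, B.K., Mazgouri, Z., Théra, M.: Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem. arXiv:2609.27974 (2026)
10. Lee, S., Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: NeurIPS (2021). arXiv:2106.02326
11. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Noor, M.A.: General variational inequalities. Appl. Math. Lett. 1, 119–122 (1988)
14. Tran, N.V.: A second-order dynamical system for solving generalized inverse mixed variational inequality problems. arXiv:2601.16043 (2026)
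15. Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: ICML (2021)
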